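# Quiet Bandits: (1+ε)-Optimal Exploration in Gaussian MAB–DCOPs of Bounded Width with Polylogarithmic Lifetime Communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that learn their interactions while they coordinate pay both in regret and in messages. In a MAB–DCOP, where every local utility function is a multi-armed bandit, the least possible regret grows as $C(\mu)\ln T$. The constant $C(\mu)$ is the value of an exponentially large program that involves every utility table, and the known methods for attaining it are centralised. We show that it can be approached with very little communication. Consider a known junction tree (such as an acyclic factor graph) with tables of size at most $K$, independent unit-variance Gaussian utilities and a unique optimal joint action. Our algorithm, STAKEOUT, has regret at most $(1+\varepsilon)C(\mu)\ln T$ plus a term independent of $T$. Over its entire infinite run, each link carries $\tilde O(K^3\varepsilon^{-4})$ bits in expectation, including the information conveyed by timing. The size of the network, the size of the means and the inverse gap enter this bound only polylogarithmically. We also prove that $\Omega(\varepsilon^{-1/4})$ bits are necessary on some acyclic factor graphs with binary variables. Thus, as a function of accuracy, optimal exploration needs exponentially more communication than solving a known DCOP.

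**Keywords:** Coordination, Multi-Armed Bandits, Communication Complexity

## 1. INTRODUCTION

A sensor network dropped into unknown terrain has to discover which joint configurations work well. Each poor configuration that it tries wastes utility, and each bit that it transmits drains a battery. A good coordination algorithm should therefore explore as economically as a central planner, while keeping the traffic on each link small however large the network is and however long it runs.

Stranders et al. [16] formalised the learning problem as the MAB–DCOP, a distributed constraint optimisation problem (DCOP) whose local functions are multi-armed bandits (MABs). Their algorithm, HEIST, maximises an upper confidence bound by passing sets of tuples under the generalised distributive law (GDL) [1]. Their work leaves two questions open. First, their guarantee is optimal only in its order of growth, $\ln T$. Its coefficient is a sum over all joint actions. Second, HEIST communicates at every time step, and they name the reduction of this overhead without loss of optimality as future work.

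Later research has treated these questions separately. Better regret bounds are known for optimistic and Thompson sampling algorithms [5, 3, 9], which solve a global optimisation problem at each step. The best possible coefficient is given by the program of Graves and Lai [8, 5]. Vannella et al. [17] study this program on factor graphs and, because of its size, replace it by smaller programs with larger values. Cuvelier et al. [6] solve it in polynomial time for many combinatorial structures, but their method is centralised and takes polynomially many iterations.

On the side of overhead, Wang et al. [19] obtain optimal regret with finitely many messages in expectation when the players share a single bandit. Kim et al. [10] obtain near-optimal worst-case regret in combinatorial semi-bandits with $O(\log\log T)$ rounds of oracle calls. Nguyen and Dam [14] attain the optimal coefficient on matroids with finitely many oracle queries in expectation. In these last two works the bounds on the number of calls are at least linear in the number of arms. Similarly, collecting all the tables at one node sends a linear amount of data over some links.

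To our knowledge, it was not known whether the optimal coefficient can be approached with less traffic than this. We show that, on junction trees with small tables, exponentially less is enough. Our contributions are as follows:

- We solve the Gaussian Graves–Lai program to within a factor $1+\varepsilon$ in a number of message passing sweeps that is polynomial in $1/\varepsilon$ and polylogarithmic in the size of the network and the range of the gaps (Theorem 2).
- We develop STAKEOUT. For independent 1-sub-Gaussian utilities with a unique optimum, it comes within a factor $1+\varepsilon$ of the coefficient that is optimal for Gaussian utilities. It does so with $\tilde O(K^3\varepsilon^{-4})$ expected bits per link over an infinite horizon. For fixed $K$ and $\varepsilon$ and bounded means, its worst-case regret is also optimal up to logarithms (Theorem 3).
- We prove that, on some acyclic factor graphs with $K=8$, every algorithm that comes this close to the optimal coefficient needs $\Omega(\varepsilon^{-1/4})$ bits on some link (Theorem 4).

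Section 2 gives the background and Section 3 defines lifetime communication. Section 4 presents STAKEOUT, Section 5 gives the lower bound, and Section 6 concludes. The proofs are in the Appendix.

## 2. PRELIMINARIES

### 2.1 MAB–DCOPs

A MAB–DCOP has variables with finite domains of size at least two, and $m$ local functions. Every variable lies in the scope of some function. An *arm* $e$ is a function together with an assignment to its scope. A joint action $x$ pulls one arm of each function, and we write $e\in x$ if it pulls $e$.

Arm $e$ has a fixed 1-sub-Gaussian utility distribution with unknown mean $\mu_e\in\mathbb R$. Utilities are independent across functions and time steps. An instance is *Gaussian* if every distribution is $\mathcal N(\mu_e,1)$. Let

$$\mu(x)=\sum_{e\in x}\mu_e,\qquad \Delta(x)=\max_y\mu(y)-\mu(x),\qquad U=\max\{1,\max_e|\mu_e|\}.$$

The regret is $R(T)=\mathbb E\sum_{t\le T}\Delta(x(t))$. If the optimum $x^*$ is unique, let $\Delta_{\min}=\min_{x\ne x^*}\Delta(x)$. We write $\Delta_\nu$ for the gaps of another mean vector $\nu$.

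As in the GDL, the network is a *junction tree*, here with $N$ nodes. Each node has a bag of variables, and the nodes that contain a given variable form a subtree. Each function is held by its own node, whose bag contains its scope, so $m\le N$. A connected acyclic factor graph is a junction tree as it stands. Let $K$ be the largest domain size raised to the power of the largest bag size.

We use two elementary facts.

*Covering.* Working down from a root, we can colour the variables so that no bag repeats a colour, using as many colours as the largest bag has variables. Cycling through all assignments of values to colours gives a *covering list* of $K$ joint actions that pulls every arm.

*Local costs.* One upward max-sum pass writes $\Delta_\nu(x)=\sum_z\rho_z(x)$, where $\rho_z\ge0$ is a function of the bag of node $z$ and is known to $z$. Here $\rho_z$ is the message that $z$ sends up (at the root, the maximum), minus its own utility and its incoming messages.

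### 2.2 The Optimal Regret Constant

For a set $E$ of arms and a cost $D(x)\ge0$ on joint actions, let $C(E,D)$ be the value of

$$\min_{\alpha\ge0}\ \sum_x\alpha_xD(x)\quad\text{subject to}\quad\sum_{e\in E\cap x}\frac1{w_e}\le\frac{D(x)^2}{2}\ \ \text{for all }x,\qquad w_e=\sum_{x\ni e}\alpha_x. \tag{1}$$

For an instance with a unique optimum, let $C(\mu)=C(E,\Delta)$, where $E$ is the set of arms that $x^*$ does not pull. One should think of $x$ as being played $\alpha_x\ln T$ times.

**THEOREM 1** ([8, 5]; see [6, Theorem 1]). *If an algorithm has regret $o(T^a)$ for all $a>0$ on every Gaussian instance with a unique optimum, then $\liminf R(T)/\ln T\ge C(\mu)$ on each of them.*

The version in [6] has variance $1/2$ and also places the hypothesis on instances with ties. Instances without ties are dense, which is all that its proof needs. We use Theorem 1 only to interpret our results.

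**EXAMPLE 1.** *Suppose that a joint action with gap 1 pulls two arms of $E$, held by distant nodes. The rates $(4,4)$ and $(3,6)$ both satisfy its constraint. Which is cheaper depends on the other joint actions that pull these arms, and so on the rates chosen throughout the network.*

## 3. LIFETIME COMMUNICATION

The nodes know the junction tree and share a clock. At each time step, every node outputs an assignment to its bag, and these assignments must agree. The holder of a function observes the utility of that function only. As in [16], neighbours may exchange any number of messages between two time steps. What a node does depends only on its own observations, the messages it has received and random bits, which may be shared.

**DEFINITION 1.** *The* record *of a link lists every message that ever crosses it, with its direction and time. The* lifetime communication *of the link is the expected length of its record in a prefix-free binary code fixed by the algorithm.*

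Times are included because a single well-timed pulse could otherwise carry any amount of information. For the same reason, a node does not see its neighbours' choices for free. It has to compute them or be told them.

## 4. THE STAKEOUT ALGORITHM

STAKEOUT estimates the means, agrees on an exploration schedule, and then follows that schedule in silence unless a node raises an alarm. The main difficulty lies in agreeing on the schedule, so we begin there.

### 4.1 Planning by Message Passing

The planner receives a non-empty set $E$ of arms and a cost $D(x)=\sum_z\rho_z(x)\le D_{\max}$. Node $z$ knows $\rho_z$ and which of its arms are in $E$. We assume the following:

- Each $\rho_z$ is a function of the bag of $z$, and its values are non-negative multiples of some $\delta>0$.
- $D(x)>0$ whenever $x$ pulls an arm of $E$. The least positive value of $D$ is $D_{\min}$.
- The accuracy $\gamma\le10^{-3}$ and the scale $L\ge\ln(NK/\gamma)$ are given, and $1/\delta$ and $D_{\max}$ are at most $e^{O(L)}$.

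All implied constants are absolute. In this subsection, $\tilde O$ hides powers of $L$.

For a positive vector $c$ indexed by $E$, write $c(x)=\sum_{e\in E\cap x}c_e$ and define

$$f_1(c)=\max_{D(x)>0}\frac{c(x)}{D(x)},\qquad f_2(c)=\max_{D(x)>0}\frac{2c(x)}{D(x)^2}.$$

Rates $w$ are feasible in (1) exactly when $f_2(1/w)\le1$. The function $f_1$ compares a vector of prices for samples with their true cost.

Parallel solvers for positive linear programs [12, 2] take a number of rounds that is polylogarithmic in the size of the program. Program (1) is non-linear, and even the logarithm of its size can be of order $N$. Instead, we compute $f_1$ and $f_2$ by a shallow dynamic program and smooth each of its maximisations separately, as in differentiable dynamic programming [13].

**Clusters.** Root the tree. A node with many children simulates a chain of copies of itself, so we may assume that each node has at most two children. Only one copy keeps the function and the cost. Cut the tree into heavy paths [15].

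A run of consecutive nodes on a heavy path, together with the subtrees that hang off it, is a *cluster*. The whole tree is one. We split a cluster into two parts by halving its run. If the run is a single node, we instead separate that node from its hanging subtree, and count the node as a cluster too. A path from the root meets $O(\log N)$ heavy paths, so the resulting hierarchy has $h=O(\log^2N)$ levels.

The *boundary* of a cluster consists of those of its variables that also occur outside it. It lies within the bags at the two ends of the run. The boundaries of the two parts of a cluster lie within three bags altogether.

**DEFINITION 2.** *Let $\Gamma$ consist of $0$ and the numbers $\delta(1+\gamma/h)^i$, $i\ge0$, up to $2D_{\max}$. The* rounded cost *of an assignment to a single node is $\rho_z$, rounded up to $\Gamma$. For a larger cluster, it is the sum of the rounded costs of the two parts, rounded up to $\Gamma$. The* type *of an assignment to a cluster consists of its boundary values and its rounded cost. The* options *of a type are:*

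- *for a single node, the bag assignments of that type;*
- *for a larger cluster, the pairs of types of its two parts that agree on common variables and produce that type.*

A cluster has at most $K^2|\Gamma|$ types and at most $M=K^3|\Gamma|^2$ options, where $|\Gamma|=\tilde O(1/\gamma)$. A type of the whole tree is just a rounded cost $g$, and each joint action of that type satisfies $D(x)\le g\le e^\gamma D(x)$.

**DEFINITION 3.** *Let $p=\lceil(h+1)\ln M/\gamma\rceil$. Given $c$, define values $V$ as follows.*

- *A bag assignment has value $c_e$ if it pulls an arm $e\in E$ of the node's function, and $0$ otherwise.*
- *A pair of types has the sum of their values.*
- *A type has the $\ell_p$ norm of the values of its options.*

*Then $F_1(c)$ and $F_2(c)$ are the $\ell_p$ norms of $(V(g)/g)_g$ and $(2V(g)/g^2)_g$, over the types $g>0$ of the whole tree.*

One upward and one downward sweep through the hierarchy compute $F_k$ and deliver $\partial_eF_k$ to the holder of each arm $e$. Algorithm 1 uses these sweeps to adjust a price $c_e$ and a permitted variance $v_e$ for every arm. Both numbers stay with the holder of the arm.

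**Algorithm 1** PLAN$(E,D)$. Here $J_1=\lceil pL/\gamma\rceil$ and $J_2=\lceil2pL\rceil$. Whenever $c$ or $v$ is set, it is rescaled so that $F_1(c)=1$ or $F_2(v)=1$.

1. Set $c:=(1,\dots,1)$.
2. For $t=1,\dots,J_1$:
   - Set $c^t:=c$, $w^t:=\nabla F_1(c)$ and $v:=(1,\dots,1)$.
   - Repeat $J_2$ times, for all $e$ at once: $\ v_e:=v_e\big(c_e/(v_e^2\,\partial_eF_2(v))\big)^{1/p}$.
   - Set $v^t:=v$, and for all $e$: $\ c_e:=c_e\,(v_ew^t_e)^{-1/p}$.
3. Let $\bar w$ be the average of the $w^t$. Return $A:=e^{2\gamma}F_2(1/\bar w)$.

The updates are related to generalised iterative scaling [7], and the averaging argument in our analysis follows Cohen et al. [4]. The key point is that an inequality of the iterative scaling kind passes through the whole dynamic program without loss (Lemma 1(c)). As a result, the number of iterations depends on the depth of the program and not on the number of joint actions.

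**THEOREM 2 (MAIN RESULT 1).** *Under the assumptions above, Algorithm 1 uses $\tilde O(\gamma^{-3})$ sweeps and returns $A$ with*

$$e^{-O(L)}\le A\le e^{O(\gamma)}\min\{C(E,D),\ 2|E|/D_{\min}\}.$$

*Given any $1\le\Lambda\le e^{O(L)}$, the nodes can then construct a list of $e^{O(L)}$ joint actions such that:*

1. *if the list pulls arm $e$ a total of $n_e$ times, then $\sum_{e\in E\cap x}1/n_e\le D(x)^2/(2\Lambda)$ for all $x$;*
2. *the total $D$-cost of the list is at most $e^{3\gamma}A\Lambda+\tilde O(K^4\gamma^{-4})D_{\max}$;*
3. *each node can compute its part of any entry without further messages.*

*In all, each link carries $\tilde O(K^3\gamma^{-4})$ bits, and each node performs $\tilde O(K^3\gamma^{-5})$ operations per incident link.*

### 4.2 Estimating, Watching and Waiting

Let $\gamma$ be a power of two that is a small constant multiple of $\varepsilon$. STAKEOUT runs in phases $\ell=1,2,\dots$, each of which discards all earlier data. Phase $\ell$ uses

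$$L=\ln\frac{NK2^\ell}{\gamma},\quad\beta=20L,\quad\delta=\gamma2^{-\ell},\quad\eta_i=m2^{-i},\quad\eta=\eta_\ell,\quad\Phi=m2^\ell K^4\gamma^{-4}L^{a},$$

where $a$ is a large absolute constant.

**Algorithm 2** Phase $\ell$ of STAKEOUT.

1. **Estimate.** Set $\nu^{-1}:=0$. For $i=0,\dots,\ell$:
   - Plan with $E$ the set of all arms, cost $D_i=\Delta_{\nu^{i-1}}+\eta_i$ and $\Lambda=m\beta^2/\gamma^2$. Play the resulting list $\mathcal L_i$.
   - Let $\nu^i$ be the sample means from $\mathcal L_i$, rounded to the nearest multiples of $\delta$. If some $|\nu^i_e|>2^\ell$, end the phase.
2. **Exploit.** Set $\nu:=\nu^{\ell-1}$ and $\nu':=\nu^\ell$. Play a maximiser $\hat x$ of $\nu$ for $4^\ell$ steps.
3. **Check.** End the phase unless both of the following hold:
   - $\Delta_\nu(x)\ge\eta$ for all $x\ne\hat x$;
   - $\sum_{e\in x}|\nu'_e-\nu_e|\le18\gamma D_\ell(x)$ for all $x$.
4. **Plan.** Plan with $E$ the arms that $\hat x$ does not pull and cost $\Delta_\nu$, obtaining $A$. Set $\Lambda:=\Phi/(\gamma A)$ and $\lambda:=(1-150\gamma)\Lambda$. A *block* consists of the list for $\Lambda$, the list $\mathcal L_\ell$, and $\lceil2m\Lambda/(\gamma\eta^2)\rceil$ plays of $\hat x$.
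5. **Watch.** For $b=1,2,\dots$, play a block. If some node raises an alarm, end the phase. Otherwise *wait*, by playing $\hat x$ for $\lceil e^{\lambda b}\rceil$ steps.

Each check in step 3 is one max-sum pass, the first of which keeps the two best values.

The alarm is a local test. Let $r_e=\beta/\sqrt{n}$, where $n$ is the number of times that $\mathcal L_\ell$ pulls $e$. Let $\bar\mu_e(0)$ be $\nu'_e$ before rounding, and let $\bar\mu_e(b)$ be the sample mean of $e$ over blocks $1,\dots,b$. After block $b$, with $k=\lceil\log_2b\rceil$, the holder of $e$ raises an alarm if

$$\big|\bar\mu_e(b)-\bar\mu_e(\lfloor2^{k-1}\rfloor)\big|>(3/4)^k\,r_e. \tag{2}$$

Step 1 adapts the regret-minimising designs of Wagenmaker et al. [18]. The cycle of planning, testing and repairing also appears in [14]. Test (2) has two further properties that we need. The probabilities that the different arms stay silent multiply, so silence gives nearly as much evidence as a centralised likelihood test. Moreover, late alarms are very unlikely on every instance, so their timing carries little information.

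**THEOREM 3 (MAIN RESULT 2).** *Let $0<\varepsilon<1$. STAKEOUT is deterministic and is given only the junction tree and $\varepsilon$. For independent 1-sub-Gaussian utilities:*

*(a) If the optimum is unique, then for every $T$,*

$$R(T)\le(1+\varepsilon)\,C(\mu)\ln T+\tilde O\big(K^4\varepsilon^{-5}\,m\,(m/\Delta_{\min}+U)\big).$$

*(b) If the optimum is unique, the lifetime communication of every link is $\tilde O(K^3\varepsilon^{-4})$.*

*(c) On every instance, $R(T)\le\tilde O\big(K^4\varepsilon^{-5}\,m\,(\sqrt T+U)\big)$.*

*In (a) and (b), $\tilde O$ hides powers of $\log(NKU(1+1/\Delta_{\min})/\varepsilon)$ and does not depend on $T$. In (c), it hides powers of $\log(NKUT/\varepsilon)$.*

The factor $m\sqrt T$ in (c) cannot be improved in general, since $m$ unrelated two-armed bandits already force it. If the horizon is known, we may let $\varepsilon$ tend to zero slowly with $T$. On instances with a unique optimum, this gives regret at most $(1+o(1))C(\mu)\ln T$, with communication that grows as slowly in $T$ as we please.

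## 5. A LOWER BOUND ON COMMUNICATION

Max-sum solves a known DCOP to additive accuracy $\varepsilon$ with $O(K\log(mU/\varepsilon))$ bits per link. One might hope for the same logarithmic dependence on $\varepsilon$ in Theorem 3(b), but this is impossible.

**THEOREM 4 (MAIN RESULT 3).** *For every sufficiently small $\varepsilon$, there is an acyclic factor graph with $O(\varepsilon^{-3})$ nodes, binary variables and scopes of size at most three that has the following property. Suppose that an algorithm in the model of Section 3 satisfies $\limsup R(T)/\ln T\le(1+\varepsilon)C(\mu)$ on every Gaussian instance with a unique optimum. Then, on one such instance with $U\le2$ and $\Delta_{\min}\ge3/4$, some link has lifetime communication $\Omega(\varepsilon^{-1/4})$.*

All the hard instances have the same optimal joint action, so the bits are needed only to agree on how to explore. The theorem also shows that the slack in Theorem 3 is necessary. On these graphs, attaining $C(\mu)$ exactly takes $N^{\Omega(1)}$ bits on some link.

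## 6. CONCLUSIONS AND FUTURE WORK

We considered Gaussian MAB–DCOPs with a unique optimum, on junction trees with tables of bounded size. Here, coming within a factor $1+\varepsilon$ of the best centralised regret constant costs a number of bits per link that is polynomial in $1/\varepsilon$, polylogarithmic in the size and conditioning of the problem, and independent of the horizon. A polynomial dependence on $1/\varepsilon$ is unavoidable.

Several questions remain. The right exponent of $1/\varepsilon$ lies between $1/4$ and $4$. Our constants and logarithmic factors are large, and we have not evaluated the algorithm empirically. Finally, for particular non-Gaussian families, such as Bernoulli utilities, Theorem 3 holds but $C(\mu)$ need not be the best constant.

## Appendix – Proofs

### A. The planner

**LEMMA 1.** *Let $F=F_k$ with $k\in\{1,2\}$, and let $c,c'$ be positive vectors.*

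*(a) $e^{-2\gamma}f_k\le F\le e^\gamma f_k$.*

*(b) $F$ is convex, homogeneous of degree one and smooth, with positive partial derivatives. Hence $\langle\nabla F(c),c'\rangle\le F(c')$, and the* shares *$s_e=c_e\,\partial_eF(c)/F(c)$ sum to one.*

*(c) $(F(c')/F(c))^p\le\sum_es_e(c'_e/c_e)^p$. In particular, if $\pi$ is a positive probability vector and $c'_e=c_e(\pi_e/s_e)^{1/p}$, then $F(c')\le F(c)$.*

PROOF. (a) A variable common to the two parts of a cluster lies in both boundaries. So any two assignments whose types form an option can be glued together. If maxima replaced the $\ell_p$ norms, $V(g)$ would therefore be the largest $c(x)$ over joint actions of type $g$. The norms increase this by a factor of at most $M^{1/p}$ at each of at most $h+1$ levels, and $M^{(h+1)/p}\le e^\gamma$. Now use $D(x)\le g\le e^\gamma D(x)$.

(b) $F$ is a composition of sums and norms. Each intermediate value is either identically zero or positive on all positive vectors. Each $e\in E$ is pulled by some joint action, which has positive cost, so $\partial_eF>0$.

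(c) We prove the inequality by induction for every non-zero intermediate value $H$, with the shares of $H$ in place of $s$. It is trivial for $H=c_e$ and is unaffected by constant factors. Let $H$ have non-zero inputs $H_i$, and let $t_i=(H_i/H)\,\partial H/\partial H_i$ at $c$. The $t_i$ sum to one, and

$$\big(H(c')/H(c)\big)^p\le\sum_it_i\big(H_i(c')/H_i(c)\big)^p.$$

This is an identity for an $\ell_p$ norm and Jensen's inequality for a sum. By the chain rule, the shares of $H$ are the $t$-weighted average of the shares of the $H_i$. This completes the induction. □

**LEMMA 2.** *For any positive $c$ and $S>0$, there is a list of at most $e^\gamma S/\delta$ joint actions, of total cost at most $e^\gamma S$, that pulls each $e\in E$ at least $e^{-2\gamma}S\,\partial_eF_1(c)-(h+1)M$ times. The list is described by one integer per option. A node can compute its part from the options and integers of the clusters that contain it.*

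PROOF. Define weights $P$ from the top down:

- A type $g>0$ of the whole tree has $P(g)=g^{-1}(V(g)/(gF_1))^{p-1}$, and $P(0)=0$.
- An option $o$ of a type $\tau$ has $P(o)=P(\tau)\phi(o)$. Here $\phi(o)=(V(o)/V(\tau))^{p-1}$, which we read as zero if $V(\tau)=0$.
- A type of a part has the total weight of the options that use it.

By the chain rule, $\partial_eF_1(c)$ is the total weight of the bag assignments that pull $e$.

Let $\chi=e^{-\gamma/(h+1)}$. If at most $M$ non-negative numbers satisfy $\sum y_i^p=1$, then Hölder's inequality gives $\sum y_i^{p-1}\le M^{1/p}\le1/\chi$. Hence $\sum_ggP(g)\le e^\gamma$, and $\sum_o\chi\phi(o)\le1$ within each type.

Give type $g$ of the whole tree $\lfloor SP(g)\rfloor$ numbered slots. A type with $n$ slots passes $\lfloor n\chi\phi(o)\rfloor$ consecutive slots to each option $o$, and any remainder to its first option. The slots of a type of a part are those of the options that use it, renumbered in a fixed order. To allow for finite precision, we permit $P(g)$ and $\phi(o)$ to be underestimated here by a factor of up to $\chi$.

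A slot of the whole tree thus selects one option in every cluster. These options glue into a joint action of type $g$, whose cost is at most $g$. Since $g\ge\delta$, the bounds on length and cost follow. A node finds its own assignment by tracing the slot through the clusters that contain it.

Finally, for a cluster at level $i\ge1$, define its shortfall as $\sum_o(\chi^{2i+1}SP(o)-n(o))_+$, where $n(o)$ is the number of slots of $o$. The floors for the types of the whole tree lose at most $M$ slots. An existing shortfall is not enlarged when it is passed down, because $\sum_o\chi\phi(o)\le1$. The floors at each level add at most $M$ to it. So the shortfall at level $i\le h$ is at most $(i+1)M$, and $\chi^{2i+1}\ge e^{-2\gamma}$. □

**PROOF OF THEOREM 2.** Let $C_0=\min\{C(E,D),2|E|/D_{\min}\}$ and $C_1=e^{3\gamma}C_0$. Feasibility in (1) forces $w_e\ge2/D_{\max}^2$, so $e^{-O(L)}\le C_0\le e^{O(L)}$.

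The updates commute with scaling, so in the analysis we normalise the stored vectors exactly, with $F_1(c)=F_2(v)=1$. By Lemma 1(a,b), all coordinates of $c$, $v$, $\nabla F_1$ and $\nabla F_2$ are then at most $e^{O(L)}$. The initial vectors have coordinates at least $e^{-O(L)}$. We allow each update a rounding error of a factor $e^{\pm\gamma/p}$ in each coordinate.

*Step 1: weak duality.* Let $b=\nabla F_2(v)$. We claim that

$$\Big(\sum_e\sqrt{c_eb_e}\Big)^2\le C_1. \tag{3}$$

Let $\alpha$ be feasible in (1), with rates $w$. Then

$$\langle c,w\rangle=\sum_x\alpha_xc(x)\le e^{2\gamma}\sum_x\alpha_xD(x),\qquad\langle b,1/w\rangle\le F_2(1/w)\le e^\gamma.$$

By Cauchy–Schwarz, the left side of (3) is at most $e^{3\gamma}C(E,D)$. It is also at most $|E|\langle b,c\rangle\le|E|F_2(c)\le e^{3\gamma}\,2|E|/D_{\min}$, because $f_2\le2f_1/D_{\min}$.

*Step 2: the inner loop.* Let $Z=\sum_ec_e/v_e$, $\pi_e=c_e/(v_eZ)$ and $s_e=v_eb_e$. Up to scale, the exact update is $v'_e=v_e(\pi_e/s_e)^{1/p}$. Lemma 1(c) gives $F_2(v')\le1$, so the next normalised iterate is at least $e^{-2\gamma/p}v'$. By Jensen's inequality (as $p\ge2$) and (3),

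$$\sum_e\frac{c_e}{v'_e}=Z\sum_e\pi_e\Big(\frac{s_e}{\pi_e}\Big)^{1/p}\le Z\Big(\sum_e\sqrt{\pi_es_e}\Big)^{2/p}\le Z\Big(\frac{C_1}{Z}\Big)^{1/p}.$$

So the next value $Z^+$ of $Z$ satisfies

$$\ln(Z^+/C_1)\le(1-1/p)\ln(Z/C_1)+2\gamma/p.$$

Initially $\ln(Z/C_1)\le O(L)$, so $Z\le e^{O(L)}$ throughout. After $J_2$ steps, $\ln(Z/C_1)\le O(L)e^{-2L}+2\gamma=O(\gamma)$. Hence the final value in round $t$ satisfies $Z_t\le e^{O(\gamma)}C_0$.

*Step 3: the outer loop.* The shares of $F_1$ at $c^t$ are $c^t_ew^t_e$. With $\pi$ formed from $c^t$ and $v^t$, the exact update is, up to scale,

$$c'_e=c^t_e\Big(\frac{\pi_e}{c^t_ew^t_e}\Big)^{1/p}=c^t_e\,(Z_tv^t_ew^t_e)^{-1/p}.$$

Lemma 1(c) again gives $c^{t+1}\ge e^{-2\gamma/p}c'$. Multiplying over $t$ and using $c_e^{J_1+1}/c^1_e\le e^{O(L)}$, we obtain for every $e$

$$\Big(\prod_tZ_tv^t_ew^t_e\Big)^{1/J_1}\ge e^{-2\gamma-O(pL/J_1)}=e^{-O(\gamma)}.$$

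Let $\bar v$ be the average of the $v^t$. The AM–GM inequality gives $\bar v_e\bar w_e\ge e^{-O(\gamma)}/C_0$, and convexity gives $F_2(\bar v)\le1$. Therefore $F_2(1/\bar w)\le e^{O(\gamma)}C_0$, which is the upper bound on $A$. We round $A$ upwards, so $A\ge f_2(1/\bar w)\ge e^{-O(L)}$.

*Step 4: the list.* Concatenate the lists of Lemma 2 for $c^1,\dots,c^{J_1}$, each with $S=e^{2\gamma}A\Lambda/J_1$. Append $J_1(h+1)M$ copies of the covering list. Then $n_e\ge A\Lambda\bar w_e$ for all $e\in E$, which gives property 1 because $A\ge f_2(1/\bar w)$. Property 2 holds because $J_1(h+1)MK=\tilde O(K^4\gamma^{-4})$. Broadcasting the options and integers of each cluster within that cluster gives property 3.

*Step 5: resources.* By Steps 2 and 3, an outer update lowers $\ln c_e$ by at most $O(L)$, and so an inner update lowers $\ln v_e$ by at most $O(J_1L)$. Hence the logarithms of all iterates, and of all non-zero values and weights, have magnitude $e^{O(L)}$. We store these logarithms in fixed point. A sweep amplifies additive errors in them by a factor polynomial in $p$, $h$ and $M$. So $O(L)$ bits per number give all the accuracy assumed above.

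Each cluster is handled by its top node. It exchanges one number per type with each of its parts, along a path inside the cluster. Each node and link lies in at most $h$ clusters. A sweep thus costs $\tilde O(K^2/\gamma)$ bits per link and $\tilde O(M)$ operations per simulated node. There are $O(J_1J_2)=\tilde O(\gamma^{-3})$ sweeps. The final broadcasts cost $\tilde O(J_1M)=\tilde O(K^3\gamma^{-4})$ bits per link. □

### B. Proof of Theorem 3

We first analyse one phase, conditional on its being reached. Every call to the planner has $D_{\max}\le3m2^\ell$, $D_{\min}\ge\eta$ and $|E|\le mK$. By Theorem 2, for large $a$ the number $\Phi$ bounds the $D_i$-cost of each $\mathcal L_i$, the additive term in property 2, and $A$. In particular, $\gamma\Lambda\ge1$ in step 4 of Algorithm 2. The estimation, the exploitation and each block last $e^{O(L)}$ time steps.

*Step 1: estimation.* Let $r^i_e=\beta/\sqrt{n^i_e}$, where $n^i_e$ counts the pulls of $e$ in $\mathcal L_i$. Thus $r^\ell=r$. Cauchy–Schwarz and property 1 give

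$$\sum_{e\in x}r^i_e\le\gamma D_i(x)\quad\text{for all }x. \tag{4}$$

Let $\mathcal G$ be the event that every sample mean computed during estimation is within $r^i_e$ of $\mu_e$. By the sub-Gaussian tail bound, $\mathcal G$ fails with probability at most $2(\ell+1)mKe^{-\beta^2/2}\le e^{-L^2}$.

We claim that on $\mathcal G$, for as long as the phase continues,

$$\sum_{e\in x}|\nu^i_e-\mu_e|\le3\gamma(\Delta(x)+\eta_i)\quad(i\ge0),\qquad\frac12\le\frac{D_i(x)}{\Delta(x)+\eta_i}\le2\quad(i\ge1). \tag{5}$$

The upper bound on $D_i$ also holds for $i=0$. Given this bound for some $i$, the first inequality for $i$ follows from (4) and $m\delta\le\gamma\eta_i$. Now let $y$ maximise $\nu^i$. Then $\Delta(y)\le3\gamma\Delta(y)+6\gamma\eta_i$, so $\Delta(y)\le\eta_i$. It follows that the maxima of $\nu^i$ and $\mu$ differ by at most $6\gamma\eta_i$. Hence

$$|\Delta_{\nu^i}(x)-\Delta(x)|\le3\gamma\Delta(x)+9\gamma\eta_i\le18\gamma(\Delta(x)+\eta_{i+1}),$$

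which gives both bounds on $D_{i+1}$ and proves (5).

On $\mathcal G$, the regret before the watch is bounded as follows:

- The list $\mathcal L_0$ has $D_0\equiv m$ and hence length $\tilde O(K^4\gamma^{-4})$. Each of its entries has gap at most $2mU$.
- Each later list has regret at most $2\Phi$, by (5).
- Exploitation has regret at most $4^\ell\eta=m2^\ell$, since $D_\ell(\hat x)=\eta$ and (5) give $\Delta(\hat x)\le\eta$.

Moreover, on $\mathcal G$ the estimation is completed if $2^\ell\ge U+\beta+1$, since $r_e^i\le\beta$. By (5), the second check then passes, and the first passes if the optimum is unique and $\Delta_{\min}\ge3\eta$.

*Step 2: alarms are rare.* Imagine that the blocks continue regardless of alarms. Both means in (2) average at least $2^{k-1}\beta^2/r_e^2$ samples, and this number is fixed before the samples are drawn. An alarm requires one of them to be more than $(3/4)^kr_e/2$ away from $\mu_e$. At most $2^k$ blocks have index $k$, so an alarm with index $k$ has probability at most

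$$2^{k+2}mK\exp\big(-\beta^2(9/8)^k/16\big)\le2^{-k-1}e^{-L^2}. \tag{6}$$

*Step 3: silence is evidence.* Condition on any history that reaches the watch, whether or not $\mathcal G$ holds. Let $n_e\ge\beta^2/r_e^2$ be the number of pulls of $e$ in one block. Let $x\triangle\hat x$ be the set of arms pulled by exactly one of $x$ and $\hat x$. The total $\Delta_\nu$-cost of a block is at most $e^{3\gamma}A\Lambda+2\Phi=e^{O(\gamma)}A\Lambda$. Property 1, the extra plays of $\hat x$ and the first check give

$$\sum_{e\in x\triangle\hat x}\frac1{n_e}\le(1+\gamma)\frac{\Delta_\nu(x)^2}{2\Lambda}\quad(x\ne\hat x). \tag{7}$$

Let $R_e=|\nu'_e-\nu_e|+\delta+4r_e$. By (4) and the second check, $\sum_{e\in x}(R_e+r_e)\le24\gamma D_\ell(x)$. By the first check, $D_\ell(x)+D_\ell(\hat x)\le3\Delta_\nu(x)$ for $x\ne\hat x$. Therefore

$$\sum_{e\in x\triangle\hat x}(R_e+r_e)\le72\gamma\Delta_\nu(x). \tag{8}$$

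Suppose that there is no alarm in the first $b$ blocks. Chaining (2) gives $|\bar\mu_e(b)-\bar\mu_e(0)|\le4r_e$, and so $|\bar\mu_e(b)-\nu_e|\le R_e$ for all $e$. Let $u_e=(|\mu_e-\nu_e|-R_e)_+$. The means $\bar\mu_e(b)$ are independent, so one-sided tail bounds give

$$\Pr(\text{no alarm in the first }b\text{ blocks})\le\exp\Big(-\frac b2\sum_en_eu_e^2\Big). \tag{9}$$

Call the watch *accurate* if $u_e\le r_e$ for all $e$. On $\mathcal G$ we have $u=0$, so the watch is accurate.

Suppose first that the watch is accurate. By (8), $\hat x$ is the unique optimum and $|\Delta-\Delta_\nu|\le72\gamma\Delta_\nu$. Rescaling a solution of (1) and applying Theorem 2 gives $A\le e^{O(\gamma)}C(\mu)$. At most $1+(\ln T)/\lambda$ blocks begin by time $T$, and waiting costs nothing. So the watch has regret at most

$$e^{O(\gamma)}A\ln T+O(\Phi/\gamma). \tag{10}$$

Suppose instead that it is not accurate. Then $n_eu_e^2/2\ge1$ for some $e$, so by (9) the expected number of blocks is at most 2. If $\hat x$ is optimal, waiting again costs nothing. Otherwise, let $x$ be a better joint action. Then $\sum_{e\in x\triangle\hat x}|\mu_e-\nu_e|\ge\Delta_\nu(x)$, and so (8) gives $\sum_{e\in x\triangle\hat x}u_e\ge(1-72\gamma)\Delta_\nu(x)$. By Cauchy–Schwarz and (7),

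$$\frac12\sum_en_eu_e^2\ge\frac{(1-72\gamma)^2}{1+\gamma}\Lambda\ge\lambda+1.$$

By (9), the expected total waiting time is at most $\sum_b2e^{\lambda b}e^{-(\lambda+1)b}\le2$. In either case, an inaccurate watch has expected regret at most $e^{O(L)}U$.

Since $\mathcal G$ fails with probability at most $e^{-L^2}$, the regret off $\mathcal G$ that (10) does not cover contributes $e^{O(L)-L^2}U=O(U)$. Apart from the term in $\ln T$ in (10), the expected regret of the phase is therefore

$$L^{O(1)}K^4\gamma^{-5}m(2^\ell+U). \tag{11}$$

*Step 4: summing over phases.* Write $L_\ell$ for the value of $L$ in phase $\ell$.

For (a), choose $\ell_0$ with $2^{\ell_0}=\tilde O(U+m/\Delta_{\min})$ such that $2^\ell\ge\max\{U+20L_\ell+1,\,3m/\Delta_{\min}\}$ for all $\ell\ge\ell_0$. By Steps 1 and 2, each such phase ends with probability at most $2e^{-L_\ell^2}$. The terms (11) for phases after $\ell_0$ thus contribute $O(U)$ in total, and those up to $\ell_0$ give the additive term in (a). By (6), the expected number of watches is at most $1+\sum_\ell e^{-L_\ell^2}\le1+\gamma$. The terms in $\ln T$ therefore sum to at most $e^{O(\gamma)}C(\mu)\ln T\le(1+\varepsilon)C(\mu)\ln T$.

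For (b), phase $\ell$ makes $O(\ell)$ calls to the planner and to max-sum. These cost $L_\ell^{O(1)}K^3\gamma^{-4}$ bits per link. Between two time steps, messages follow a fixed timetable. The value $A$ and the lengths of all lists cross every link, so the time of each message other than an alarm is determined by the earlier part of that link's record. An alarm is passed to the root and back down, and its time is determined by its block number. This number takes $O(k+1)$ bits, which is $O(1)$ in expectation by (6). Summing over phases as in (a) proves (b).

For (c), use $A\le\Phi$ in (10). The expected regret of phase $\ell$ is then at most a constant times $1+\ln T$ times (11). If $2^\ell\ge\max\{U+20L_\ell+1,\sqrt T\}$, then on $\mathcal G$ the phase lasts at least $T$ steps. So the next phase begins by time $T$ with probability at most $e^{-L_\ell^2}$. Summing over phases proves (c). □

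### C. Proof of Theorem 4

*Step 1: the instances.* Let $k=\lfloor c_0\varepsilon^{-1/4}\rfloor$ for a small constant $c_0$, and let $\kappa=1/(400k^2)$. Let $Q=\Theta(k^2/\varepsilon^2)$ be a sufficiently large multiple of $64k^2$. Define

$$s_0=0,\qquad s_i=\frac{k+i}{8k}\ \ (1\le i\le k),\qquad t_i=1-s_i,\qquad u_i=\tfrac12-s_i.$$

For $\theta\in\{0,1\}^k$, with $\theta_0=0$, let $s_i^\theta=s_i+\theta_i\kappa$.

The left side of the graph has binary variables $g_0,\dots,g_k$ and $y_0,\dots,y_k$. For each $i$, a *chain function* has mean $0$ if $g_i=y_i+g_{i+1}$ and mean $-2$ otherwise, where $g_{k+1}=0$. The right side is a copy with variables $g'_i$ and $y'_i$. The two sides share the single variable $g'_0=g_0$.

We attach $m_i$ unary functions to $y_i$ and $m'_i$ to $y'_i$, where

$$m_i=Qt_is_i\ \ (i\ge0),\qquad m'_0=Qk,\qquad m'_i=Qu_i^2\ \ (i\ge1).$$

For $i\ge1$, one function on $y_i$ has mean $-s_i^\theta$ at $y_i=1$. For $i\ge0$, one function on $y'_i$ has mean $-t_i$ at $y'_i=1$. All other unary means are zero. Call this Gaussian instance $\mu^\theta$. The graph is a tree with $O(Qk)=O(\varepsilon^{-3})$ nodes, and only its left side depends on $\theta$.

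The all-zero joint action is the unique optimum. Any other joint action that violates no chain function sets exactly one $y_i$ and one $y'_j$ to 1. We call it $(i,j)$, and its gap is $s^\theta_i+t_j\ge3/4$. A joint action that violates $\omega\ge1$ chain functions has gap at least $2\omega$. By telescoping along the chains, it sets at most $2+2\omega\le4\omega$ of the variables $y_i,y'_j$ to 1.

*Step 2: a relaxation.* Let $a_i$ and $a'_i$ be the rates at which $y_i=1$ and $y'_i=1$ are played. The cost is at least $\sum_i(s_i^\theta a_i+t_ia'_i)$. Put $V_i=m_i/a_i$ (with $V_0=0$), $V'_i=m'_i/a'_i$ and $d_i=1+\theta_i\kappa$. The constraints of (1) for the joint actions $(i,i)$ imply

$$V_i+V'_i\le d_i^2/2\qquad(0\le i\le k). \tag{12}$$

For $i=0$, this says that $a'_0\ge2Qk$. For $i\ge1$, let $\sigma_i=\sqrt{s_is_i^\theta}$ and $\lambda_i=d_i^2/(2(\sigma_i+u_i))$. If $\theta_i=0$, then $\lambda_i=1$. If $\theta_i=1$, then $s_i\le\sigma_i\le s_i+\kappa/2$, and so $1+\kappa\le\lambda_i\le(1+\kappa)^2$.

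Apply the inequality $1/y\ge2-y+\ln^2y$ at $y=V_i/(\lambda_i\sigma_i)$ and at $y=V'_i/(\lambda_iu_i)$. Under (12), this gives

$$s_i^\theta a_i+t_ia'_i=Qt_i\Big(\frac{\sigma_i^2}{V_i}+\frac{u_i^2}{V'_i}\Big)\ge\frac{Qt_i}{\lambda_i}\Big(\sigma_i+u_i+u_i\ln^2\frac{V'_i}{\lambda_iu_i}\Big).$$

Let $C_\theta=2Qk+\sum_{i\ge1}Qt_i(\sigma_i+u_i)/\lambda_i$, which lies in $[2Qk,3Qk]$. Since $t_iu_i/\lambda_i\ge1/6$, any rates that satisfy (12) have

$$\sum_i(s_i^\theta a_i+t_ia'_i)\ge C_\theta+\frac Q6\sum_{i\ge1}\ln^2\frac{V'_i}{\lambda_iu_i}. \tag{13}$$

*Step 3: $C(\mu^\theta)\le(1+2\varepsilon)C_\theta$.* Choose the rates so that $V'_0=1/2$, and $V_i=\lambda_i\sigma_i$ and $V'_i=\lambda_iu_i$ for $i\ge1$. Then $\sum_{i\ge1}a_i\le Qk\le a'_0$, so we can choose $a_0\ge0$ with $\sum_ia_i=\sum_ja'_j$. Playing $(i,j)$ at rate $a_ia'_j/\sum_la'_l$ realises these rates at cost $C_\theta$.

We first check the constraints of (1) with the arms of the chain functions left out.

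- For $(i,i)$ they hold with equality.
- For $i\ne j$, we have $V_i\le s_i+2\kappa$, $V'_j\le u_j+\kappa$ and $(s_i-s_j)^2/2\ge1/(128k^2)\ge3\kappa$. Hence $V_i+V'_j\le(1+s_i-s_j)^2/2\le(s_i^\theta+t_j)^2/2$.
- With $\omega\ge1$ violations, the sum is at most $4\omega\cdot\frac12\le(2\omega)^2/2$.

Now multiply all rates by $1+\varepsilon$. This leaves a slack of at least $\varepsilon/8$ in the constraint of every suboptimal joint action. Add the covering list at rate $16(k+1)/\varepsilon$, so that the $2(k+1)$ chain functions contribute at most $\varepsilon/8$. This addition costs $O(k^2/\varepsilon)\le\varepsilon C_\theta$.

*Step 4: the algorithm nearly satisfies (12).* Run the algorithm on $\mu=\mu^\theta$. From now on, $a_i\ln T$ and $a'_i\ln T$ are the random numbers of steps up to $T$ with $y_i=1$ and $y'_i=1$. Fix $\zeta>0$ much smaller than $\varepsilon$ and $\kappa$. We use the change of measure of Lai and Robbins [11].

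Fix $i$ and $\xi,\xi'\ge0$ with $\xi+\xi'>d_i$. If $i=0$, take $\xi=0$ and omit the terms in $\xi$. Form $\mu'$ by raising, at value 1, each unary function on $y_i$ by $\xi/m_i$ and each on $y'_i$ by $\xi'/m'_i$. The zero action is suboptimal under $\mu'$. Let

$$S=\tfrac12\big(a_i\xi^2/m_i+a'_i\xi'^2/m'_i\big)\ln T.$$

We claim that $\Pr_\mu(S\le(1-\zeta)\ln T)\to0$.

Suppose first that $\mu'$ has a unique optimum. Let $\mathcal E$ be the event that $S\le(1-\zeta)\ln T$ and the zero action is played at least $T/2$ times. The regret hypothesis gives $\Pr_{\mu'}(\mathcal E)=O(\ln T/T)$. Under $\mu$, the log-likelihood ratio of $\mu$ to $\mu'$ is $S+X$, where $\mathbb E\,e^{\tau X-\tau^2S}=1$ for every $\tau$. Splitting on whether $X>(\zeta/2)\ln T$ and taking $\tau=\zeta/4$, we obtain

$$\Pr\nolimits_\mu(\mathcal E)\le T^{1-\zeta/2}\Pr\nolimits_{\mu'}(\mathcal E)+T^{-\zeta^2/16}\to0.$$

Under $\mu$, the zero action is played at least $T/2$ times with probability tending to one, so the claim follows.

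If $\mu'$ has ties, break them by an arbitrarily small perturbation of the arms that the zero action does not pull. Under $\mu$, these arms are pulled $O(\ln T)$ times in expectation. So the corresponding $S$ changes, in expected absolute value, by an arbitrarily small multiple of $\ln T$. The claim follows from the case without ties (with $\zeta/2$) and Markov's inequality.

Apply the claim to all $i$ and to the finitely many pairs $(\xi,\xi')$ of multiples of $\zeta$ with $d_i<\xi+\xi'\le2$. With probability $1-o(1)$, all of them have $S>(1-\zeta)\ln T$. On this event $V_i$ and $V'_i$ are finite. Split $d_i+3\zeta$ in the ratio $V_i:V'_i$ and round both parts down to multiples of $\zeta$. The resulting pair gives

$$\frac{(d_i+3\zeta)^2}{V_i+V'_i}\ge2(1-\zeta).$$

So, with probability $1-o(1)$, the rates satisfy (12) after multiplication by a fixed factor $1+O(\zeta)$.

*Step 5: the right side learns $\theta$.* Define $\hat\theta_i=1$ if $m'_i/a'_i>u_ie^{\kappa/3}$, and $\hat\theta_i=0$ otherwise. If $\hat\theta_i\ne\theta_i$, then the rescaled rates have $|\ln(V'_i/(\lambda_iu_i))|\ge\kappa/4$. Let $W$ be the number of such errors. By (13), Step 3 and the regret hypothesis,

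$$C_\theta+\frac{Q\kappa^2}{96}\,\mathbb EW\le(1+O(\zeta))(1+\varepsilon)(1+2\varepsilon)\,C_\theta+o(1).$$

Hence $\mathbb EW=O(\varepsilon k^5)$ for large $T$. For small $c_0$, this is at most $k/4$ for every $\theta$.

Now let $\theta$ be uniformly random. Fano's inequality for each bit, with concavity of the binary entropy $H_2$, gives $I(\theta;\hat\theta)\ge(1-H_2(1/4))k$. Let $\Pi$ be the record of the link between $g_0$ and the first chain function on the left. Let $Y$ consist of the noise and random bits available on the right, including all shared bits. Then $Y$ is independent of $\theta$, and $\hat\theta$ is a function of $(\Pi,Y)$. Therefore

$$(1-H_2(1/4))\,k\le I(\theta;\Pi\mid Y)\le H(\Pi).$$

The entropy $H(\Pi)$ is at most the expected length of $\Pi$ in any prefix-free code. So, for some $\theta$, the lifetime communication of this link is $\Omega(k)=\Omega(\varepsilon^{-1/4})$. □
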